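# Trim, Blend, Certify: The Cost of Matching a Linear Judge Panel with Reliable Extreme Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified panel of LLM judges controls the error rate among the grades it accepts. The certificate does not say whether other weights would have accepted far more. We give an algorithm that competes with all linear panels, without any assumption on the distribution of the $d$ scores or on the size of the weights. A competing panel must still meet the error target when its threshold is lowered by $\kappa$. It is also charged for its worst conditional error where its absolute score exceeds one. Elsewhere the human grades are arbitrary.

The algorithm returns a certified, randomized, nonlinear rule that matches the best such panel up to $\gamma$ in error and coverage. It uses $d^{O(\kappa^{-1}\log(1/(\kappa\gamma)))}$ human grades and polynomially related time. Against panels that are reliable at every accepted response, with room $\kappa$ in the threshold, the exponent falls to $O(\kappa^{-1/2}\log(1/\gamma))$. For statistical query algorithms, both exponents are optimal up to constant factors when $\gamma\le\kappa$, $\kappa$ is small and $d$ is large. The main tool is a trimming step that makes the score of an unknown panel light-tailed without finding the panel.

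## 1 Introduction

A panel of inexpensive judges is useful when many of its grades can be accepted without a human check. The ABC panel (Anonymous, 2026) combines judge scores and surface features linearly, accepts a grade when the combined score is far from zero, and certifies the error rate among accepted grades. Its objective is coverage, the fraction accepted. It optimizes this objective over the threshold only. The weights come from correlation screening and logistic regression, and no lower bound on coverage is given.

Return to Alice, the evaluator in that paper. If her panel accepts few grades, she cannot tell whether the judges or the weights are at fault. She would like a second clause in her guarantee:

> *With 95% confidence, at most 15% of the accepted grades are wrong, and no weighting of these judges that meets a slightly stricter target accepts noticeably more.*

Three obstacles stand in the way.

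First, fitted weights can lose all the coverage. Let a symmetric score $Z$ have $|Z|=2$ with probability $1/3$ and $|Z|=1$ otherwise. Let the human agree with its sign in the first case and disagree in the second. The score is uncorrelated with the grade, so ABC defines it to be a surface judge, and its population logistic weight is zero. Yet accepting $|Z|=2$ grades a third of the responses without error.

Second, optimizing over all weights includes agnostic learning of halfspaces, which is believed to be intractable (Daniely, 2016). The competitor must therefore be restricted.

Third, the usual remedy replaces a threshold by a polynomial, which requires bounded or light-tailed scores. Judges report log-odds, which can be very large. Alice cannot clip the best panel's score, because she does not know its weights.

In this paper, we show that light tails are unnecessary when the competitor's *extreme* scores are reliable. Step 1 (Trim) grades part of the population directly. On almost all of the rest, it bounds a high moment of every such competitor at once. Step 2 (Blend) solves a linear program on that part. Step 3 (Certify) applies an exact binomial test.

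Theorem 1 gives Alice her guarantee against every linear panel that has room $\kappa$ in its threshold, after charging the panel for its error on extreme scores. The cost is polynomial in $d$ for fixed $\kappa$ and accuracy $\gamma$. Theorem 2 shows that the exponent is optimal for statistical query algorithms when $\gamma\le\kappa$ are small and $d$ is large.

To our knowledge, this is the first polynomial-time coverage guarantee for linear panels that allows an arbitrary score distribution, unbounded weights and scores, and arbitrary grades around the acceptance threshold.

## 2 Related work

Certificates for selective evaluation test a given list of rules (Angelopoulos et al., 2025; Jung et al., 2025; Yu & Liu, 2026). Proposition 3 of Anonymous (2026) compares a rule with the best in a fixed class, but leaves the empirical optimization gap as an uncontrolled term. Our subject is the cost of that optimization.

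The closest algorithms learn halfspaces with Massart noise, where the conditional error is at most $\nu<1/2$ at *every* point. Diakonikolas, Gouleakis & Tzamos (2019) reach error $\nu+\gamma$ by minimizing a leaky ReLU loss, classifying a region and recursing. Diakonikolas, Kane & Tzamos (2021) use Forster transforms to make the sample size independent of numerical precision. Step 1 borrows both ideas. Under their assumption every round finds a region to classify. In our setting a round can fail, and the new observation is that failure proves a moment bound. Chen et al. (2020) allow misspecified generalized linear models. They classify every point, and their target is the error predicted by a Lipschitz link plus a misspecification budget.

Polynomial regression tolerates arbitrary labels (Kalai et al., 2008). It applies under norm and margin bounds (Shalev-Shwartz et al., 2011), and against smoothed competitors under light tails (Chandrasekaran et al., 2024). Daniely (2015) combines it with localization under the uniform distribution on the sphere. Reliable learning (Kalai et al., 2012) allows abstention, and Kanade & Thaler (2014) give distribution-free algorithms for low-weight Boolean halfspaces. Our square-root exponent comes from Chebyshev polynomials, as in that work and in Klivans & Servedio (2004). Huang & Juba (2025) study halfspace selectors under Gaussian inputs.

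Our lower bound uses the hidden-direction method (Diakonikolas, Kane & Stewart, 2017), polynomial lifting (Diakonikolas & Kane, 2022) and duality for moment matching (Diakonikolas, Kane, Pittas & Zarifis, 2021). Diakonikolas & Kane (2026) prove related bounds for smoothed agnostic learning. Here the instance must keep its advantage over a whole interval of thresholds and make its extreme scores reliable.

## 3 The trimmed panel

### 3.1 Overview

Let $W\in\mathbb R^d$, $d\ge2$, collect the judge scores and surface features, and let $Y\in\{-1,1\}$ be the human grade. Responses are independent draws from an arbitrary law $P$.

A *rule* $a=(a_+,a_-)$ gives the probabilities of issuing each grade. It takes values in $\Delta=\{a_\pm\ge0,\ a_++a_-\le1\}$ and refers the response to a human with the remaining probability. Its coverage, error mass, selective risk and excess error mass are

$$C(a)=\mathbb E[a_++a_-],\quad M(a)=\mathbb E[a_{-Y}],\quad \pi(a)=\frac{M(a)}{C(a)},\quad \vartheta(a)=M(a)-\varepsilon C(a),$$

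with $0/0=0$. Rules, sets and queries may use auxiliary coins independent of $(W,Y)$, and expectations include those coins.

A *linear panel* is an affine function $\eta(W)$. At threshold $\tau>0$ it issues $\operatorname{sign}\eta$ when $|\eta|\ge\tau$, with coverage $C(\eta,\tau)$ and risk $\pi(\eta,\tau)$. Every ABC panel has this form. Its *tail error* is

$$\nu(\eta)=\operatorname*{ess\,sup}_{|\eta(W)|>1}\ \mathbb P\{Y\eta(W)<0\mid W\},$$

or zero if $|\eta|\le1$ almost surely. A panel can be rescaled, so the cutoff can be placed wherever its scores become reliable.

**Definition 1.** *For $\kappa\in(0,1)$ and an integer $S\ge1$, let*

$$C^{\rm avg}_\kappa(\varepsilon)=\sup\big\{C(\eta,\tau):\ \kappa<\tau\le1,\ \ \pi(\eta,t)+\nu(\eta)\le\varepsilon\ \text{ for all }t\in[\tau-\kappa,\tau]\big\},$$

$$C^{\rm pt}_{\kappa,S}(\varepsilon)=\sup\Big\{\mathbb P\big(\max_{i\le S}|\eta_i|\ge1+\kappa\big):\ \nu(\eta_i)\le\varepsilon\ \text{ for all }i\le S\Big\}.$$

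*The suprema run over all linear panels, and an empty supremum is zero.*

The first benchmark uses a panel's actual average error. The panel must be safe on an interval of thresholds, much as in fixed-sequence testing. The second benchmark covers cascades of $S$ panels, each reliable pointwise.

If $W$ is bounded, the limit of $C^{\rm avg}_\kappa(\varepsilon)$ as $\kappa\downarrow0$ is at least the coverage of every panel with risk below $\varepsilon$. To see this, rescale to $|\eta|\le1$ and use the left continuity of $\pi(\eta,\cdot)$.

The algorithm takes $0<\gamma<\varepsilon<1/2$, a failure probability $\delta<1/2$ and a degree $k\ge1$. Let $\mathcal P$ be the space of polynomials in $W$ of degree at most $k$. Let $\Phi(W)$ list its $D=\binom{d+k}{k}$ monomials, including the constant. Set

$$\xi=\frac{\gamma^2}{50},\qquad \beta=\frac{\xi}{4D^3},\qquad s=\frac{\xi\beta^2}{12},\qquad B=\frac4{\xi\beta^2}.$$

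Steps 1 and 2 read human grades only through *statistical queries* (Kearns, 1998). A query of tolerance $\rho$ is a function $h(W,Y)\in[-1,1]$, answered by any number within $\rho$ of $\mathbb Eh$. A fresh batch of $O(\rho^{-2}\log(1/\delta'))$ graded responses answers it with probability $1-\delta'$.

### 3.2 Step 1: trim

Fix a level $\lambda\in[\xi,1/2]$. Call $p\in\mathcal P$ *reliable* if $\mathbb P(Yp<0\mid W)\le\lambda-\xi$ almost surely on $\{|p|>1\}$.

We maintain a partition into a graded set $\mathcal G$, a frozen set $\mathcal F$ and a remainder $\mathcal R$. Initially $\mathcal R$ is everything. Each response carries independent coins $U_1,U_2,\dots$, uniform on $[0,1]$. There are at most $1+1/s$ rounds, and round $i$ proceeds as follows.

1. Draw $N$ fresh ungraded responses, with empirical law $P_N$. Stop if $P_N(\mathcal R)\le\xi$.

2. Apply a Forster transform (Fact 1 in Supplement B) to the sampled vectors $\Phi(W)$ in $\mathcal R$. It returns a subspace $\mathcal V$ and a map $A$. Put $H_0=\mathcal R\cap\{\Phi\in\mathcal V\}$ and $r=\|A\Phi\|_1$. Let $r_0$ be the smallest value such that at least a fraction $1/(4D^2)$ of the sample in $H_0$ has $r\le r_0$. Define
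$$H_-=H_0\cap\{r\le r_0\},\qquad H_+=H_0\cap\{r\ge r_0\},\qquad v=\frac{A\Phi}{\max(r,r_0)}.$$

3. For each $H\in\{H_-,H_+\}$, estimate every coordinate of $\mathbb E[\mathbb I_HYv]$ within $s/D$, obtaining $\mu_H$. By linear programming, minimize
$$\widehat J_H(\theta)=(\tfrac12-\lambda)P_N\big[\mathbb I_H|\theta\cdot v|\big]-\tfrac12\theta\cdot\mu_H\quad\text{over }\|\theta\|_\infty\le1.$$

4. If a minimum is at most $-2s$, take one such $H$ and its minimizer $\theta$. Move $H\cap\{U_i<|\theta\cdot v|\}$ to $\mathcal G$, with grade $\operatorname{sign}(\theta\cdot v)$. Otherwise move $H_-$ to $\mathcal F$.

Let $g$ be the rule that issues these grades on $\mathcal G$ and refers the rest. Let $\bar v$ concatenate the vectors $\mathbb I_{H_-}v$ of the frozen cells, so that $\|\bar v\|_1\le\mathbb I_{\mathcal F}$.

**Proposition 1 (Trimming).** *For every $P$ and a suitable $N=(D/\xi)^{O(1)}\log(1/\delta')$, the following hold with probability at least $1-\delta'$.*

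1. *$M(g)\le\lambda\mathbb P(\mathcal G)$ and $\mathbb P(\mathcal R)\le2\xi$.*
2. *Every reliable $p$ satisfies $\mathbb E[|p|\,\mathbb I_{\mathcal F}]\le2/\xi$.*
3. *If $p$ is reliable and $q\in\mathcal P$ satisfies $|q|\le2+|p|$ everywhere, then $q=\theta\cdot\bar v$ on $\mathcal F$ for some $\theta$ with $\|\theta\|_\infty\le B$.*

If $\nu(\eta)\le\lambda-\xi$, then $\eta^j$ is reliable for every odd $j\le k$. Part 2 then bounds the $j$th absolute moment of $\eta$ on $\mathcal F$ by a number that does not grow with $j$.

### 3.3 Step 2: blend

This moment bound is what polynomial approximation needs.

**Lemma 1.** *Let $0<\kappa<\tau\le1$. There are a distribution function $\alpha$ of a law on $[\tau-\kappa,\tau]$, an odd integer $j=O(\kappa^{-1}\log(1/(\kappa\xi)))$ and a polynomial $q$ of degree at most $j$ such that*

$$|q(t)-\alpha(t)|\le\xi+\xi^2|t|^j\qquad\text{for all }t\in\mathbb R.$$

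For $\Theta=(\theta_+,\theta_-)$ with $\|\Theta\|_\infty\le B$, put

$$f_\Theta=g+(\theta_+\cdot\bar v,\ \theta_-\cdot\bar v),\qquad \operatorname{dist}(\Theta)=\mathbb E\min_{b\in\Delta}\|f_\Theta-b\|_1.$$

Extend $C$ and $\vartheta$ linearly to such pairs. We estimate $C(f_\Theta)$, $\vartheta(f_\Theta)$ and $\operatorname{dist}(\Theta)$ uniformly within $\xi$, and solve the linear program

$$\max_{\|\Theta\|_\infty\le B}\widehat C(f_\Theta)\quad\text{subject to}\quad\widehat\vartheta(f_\Theta)\le-10\xi,\qquad\widehat{\operatorname{dist}}(\Theta)\le7\xi.\tag{1}$$

If it is feasible, moving the optimal $f_\Theta$ pointwise to a nearest point of $\Delta$ in $\ell_1$ gives a *candidate* rule. We run Steps 1 and 2 for every $\lambda\in\{\xi,2\xi,\dots\}\cap(0,\varepsilon]$.

Fix a sufficiently large absolute constant $c_1$. Let $C^\star$ be the supremum of $C^{\rm avg}_\kappa(\varepsilon-\gamma)$ over all $\kappa$ satisfying (2a), and of $C^{\rm pt}_{\kappa,S}(\varepsilon-\gamma)$ over all $(\kappa,S)$ satisfying (2b):

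$$k\ge\frac{c_1}{\kappa}\log\frac1{\kappa\gamma},\tag{2a}$$

$$k\ge\frac{c_1}{\sqrt\kappa}\log\frac S\gamma.\tag{2b}$$

**Proposition 2.** *With probability at least $1-\delta/2$, every candidate satisfies $\vartheta(a)\le-\xi$, and, if $C^\star>\gamma$, some candidate satisfies $C(a)\ge C^\star-\gamma/2-19\xi$.*

### 3.4 Step 3: certify

Run each candidate on $n_{\rm c}=O(\xi^{-2}\log(1/(\xi\delta)))$ fresh graded responses. If it accepts $m$ of them and makes $e$ errors, certify it when $\mathbb P\{\mathrm{Binomial}(m,\varepsilon)\le e\}\le\delta\xi/4$. Deploy the certified candidate $\widehat a$ with the largest $m$. If none is certified, refer everything.

**Theorem 1.** *Let $0<\gamma<\varepsilon<1/2$. The trimmed panel uses $n=(D/\gamma)^{O(1)}\log(1/\delta)$ responses, and time polynomial in $n$ and the bit length of its inputs. For every law $P$, with probability at least $1-\delta$, it satisfies $\pi(\widehat a)\le\varepsilon$ and*

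$$C(\widehat a)\ge C^{\rm avg}_\kappa(\varepsilon-\gamma)-\gamma\quad\text{for every }\kappa\text{ satisfying (2a)},$$

$$C(\widehat a)\ge C^{\rm pt}_{\kappa,S}(\varepsilon-\gamma)-\gamma\quad\text{for every }(\kappa,S)\text{ satisfying (2b)}.$$

*The same guarantees can be obtained from ungraded responses and $(D/\gamma)^{O(1)}$ statistical queries of tolerance $(\gamma/D)^{O(1)}$.*

Under either condition, $(D/\gamma)^{O(1)}=d^{O(k)}$. The algorithm is not told the competitor's threshold, scale or tail error.

### 3.5 Extension: prompts with multiple responses

Suppose that prompts are independent and identically distributed, and each has between $1$ and $K_{\max}$ dependent responses. For each prompt, draw an index uniformly from $\{1,\dots,K_{\max}\}$ and keep the response with that index if it exists. The kept responses are independent draws from the response-weighted law of Anonymous (2026, equation 5). Theorem 1 therefore applies under that law, with the same number of human grades and at most $K_{\max}$ times as many prompts in expectation.

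## 4 Lower bounds

We now show that both exponents are needed. The algorithm may know the law of $W$ exactly, compute without limit and return any rule. It must read human grades through statistical queries.

**Theorem 2.** *There is an absolute constant $c_2>0$, and for each $\varepsilon\in(0,1/2)$ a constant $\kappa_0>0$, such that the following holds whenever $0<\gamma\le\kappa\le\kappa_0$. Consider either case:*

| *Case* | *Exponent $\Lambda$* | *Promise* |
|---|---|---|
| *(a)* | $\kappa^{-1}\log(1/\gamma)$ | $C^{\rm avg}_\kappa(\varepsilon-\gamma)\ge1/2$ |
| *(b)* | $\kappa^{-1/2}\log(1/\gamma)$ | $C^{\rm pt}_{\kappa,1}(\varepsilon-\gamma)\ge2\gamma$ |

*Let $d\ge\Lambda^8$. Suppose an algorithm uses queries of tolerance $d^{-c_2\Lambda}$ and, for every law satisfying the promise, returns with probability at least $1/2$ a rule with $\pi(a)\le\varepsilon$ and $C(a)\ge\gamma$. Then in the worst case it makes at least $\exp(d^{1/4}/10)$ queries.*

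In this range, Theorems 1 and 2 determine the statistical query complexity of both problems as $d^{\Theta(\Lambda)}$, where complexity is the larger of the number of queries and the inverse tolerance. In case (a), a linear panel safely accepts half of the responses, while an algorithm with fewer resources cannot safely accept a fraction $\gamma$.

The charge for tail error is also needed, by a known result. Nasser & Tiegel (2022) consider Massart noise bounded by a constant $\nu$, in the statistical query model where the law of $W$ is unknown. They show that polynomially many queries of inverse-polynomial tolerance cannot achieve error below $\nu-o(1)$, even when the best halfspace has error $o(1)$. Scaling up that halfspace gives panels with coverage tending to one, risk $o(1)$ and tail error at most $\nu$. In their model, therefore, the coefficient of $\nu(\eta)$ in $C^{\rm avg}_\kappa$ cannot be reduced below one.

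## 5 Scope and limitations

Alice can obtain both clauses of her guarantee against the panels of Definition 1, at a cost polynomial in the number of scores for fixed $\kappa$ and $\gamma$. The result describes what is computable in principle. Its sample sizes far exceed a few hundred grades, and we report no experiments.

The deployed rule is randomized and is not itself a linear panel. The tail error is a worst-case quantity, so a small group of confidently misgraded responses can force a larger cutoff and hence a smaller $\kappa$. The lower bound concerns statistical query algorithms with $\gamma\le\kappa$. We do not determine the exponent when $\gamma$ is fixed and $\kappa\to0$. Grades are binary throughout.

## 6 AI disclosure

This paper, including its proofs, was written by an AI model. It has not been refereed or machine-checked.

## References

Anonymous. ABC: Certified selective evaluation with a panel of LLM judges. Under review at ICLR 2027, 2026.

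A. Angelopoulos, S. Bates, E. Candès, M. Jordan, and L. Lei. Learn then test. *Annals of Applied Statistics*, 2025.

G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification. *NeurIPS*, 2020.

A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.

A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

I. Diakonikolas and D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

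I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

I. Diakonikolas, C. Tzamos, and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023. arXiv:2212.03008.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

J. Huang and B. Juba. Distribution-specific agnostic conditional classification with halfspaces. *ICLR*, 2025.

J. Jung, F. Brahman, and Y. Choi. Trust or escalate. *ICLR*, 2025.

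A. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 2004.

R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.

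X. Yu and J. Liu. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517, 2026.

# Supplementary material

## A The algorithm

**Algorithm 1.** Input: $k,\varepsilon,\gamma,\delta$.

1. For each $\lambda\in\{\xi,2\xi,\dots\}\cap(0,\varepsilon]$, run the rounds of Section 3.2 on fresh data.
2. For each resulting pair $(g,\bar v)$, solve (1) on fresh data. Keep the rounded solution if the program is feasible.
3. Test the candidates as in Section 3.4 and return $\widehat a$.

The estimates in (1) are obtained as follows. The dimension $D'$ of $\bar v$ is at most $D(1+1/s)$. Both $C(f_\Theta)$ and $\vartheta(f_\Theta)$ are affine in $\Theta$, with coefficients that are expectations of functions bounded by one. Querying each coefficient with tolerance $\xi/(1+2D'B)$ gives uniform accuracy $\xi$.

The integrand of $\operatorname{dist}(\Theta)$ does not involve $Y$, lies in $[0,2B]$ and is $2$-Lipschitz in $\|\Theta\|_\infty$. Hoeffding's inequality on a $\xi/8$-net gives uniform accuracy $\xi$ from $(D/\xi)^{O(1)}\log(1/\delta')$ ungraded responses. With one auxiliary point $b\in\Delta$ per response, (1) is a linear program of polynomial size.

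There are $(D/\gamma)^{O(1)}$ batches, queries and Forster computations in total. We divide a failure probability of $\delta/2$ equally among them. This gives the sample and time bounds of Theorem 1.

## B Theory

### B.1 Tools

**Fact 1** (Diakonikolas, Tzamos & Kane, 2023). Given $n$ nonzero rational vectors in $\mathbb R^D$, a randomized polynomial-time algorithm finds, with high probability, a subspace $\mathcal V$ containing at least $n/D$ of them and an invertible linear map $A:\mathcal V\to\mathbb R^{\dim\mathcal V}$ with the following property. For every $\theta$, the average of $(\theta\cdot Ax)^2/\|Ax\|_2^2$ over the given vectors in $\mathcal V$ is at least $\|\theta\|_2^2/(2D)$.

This is their Theorem 1.5 with accuracy $1/2$, applied again inside each dense subspace it returns. Repeated vectors can be rescaled to be distinct. The output can be checked, so repetition reduces the failure probability.

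**Fact 2** (Goldberg & Jerrum, 1995). Suppose the sets in a family are specified by $t$ real parameters, and membership is decided by $O(t)$ arithmetic operations and comparisons. Then the family has VC dimension $O(t^2)$. Hence $O((t^2+\log(1/\delta'))/s^2)$ draws estimate all of its probabilities within $s$, with probability $1-\delta'$.

**Fact 3** (Chebyshev polynomials). The polynomial $T_j$ has the parity of $j$, is bounded by one on $[-1,1]$, and increases from one on $[1,\infty)$. For $y\ge0$,

$$\tfrac12(1+\sqrt{2y})^j\le T_j(1+y)\le(2+2y)^j.$$

A polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ is bounded by $T_j(|x|)$ for $|x|\ge1$.

**Fact 4** (Hypercontractivity; O'Donnell, 2014). Under the standard Gaussian law, a polynomial of degree at most $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. By Hölder's inequality, $\|p\|_2\le3^k\|p\|_1$.

### B.2 Proof of Proposition 1

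*Estimates within a round.* Condition on the earlier rounds, so that $\mathcal R$ is fixed. The sets $\mathcal R$, $H_\pm$ and $H_\pm\cap\{|\theta\cdot v|>t\}$ are intersections of $\mathcal R$ with sets described by $O(D^2)$ parameters and $O(D^2)$ operations on $\Phi(W)$. By Fact 2 and a union bound, we may assume that in every round all their probabilities are estimated within $s$, and that the Forster computation succeeds.

Integrating over $t\in[0,1]$ shows that $\mathbb E[\mathbb I_{H_\pm}|\theta\cdot v|]$ is estimated within $s$ whenever $\|\theta\|_\infty\le1$. Define

$$L(y,t)=(\tfrac12-\lambda)|t|-\tfrac12yt=|t|\big(\mathbb I\{yt<0\}-\lambda\big),\qquad J_H(\theta)=\mathbb E[\mathbb I_HL(Y,\theta\cdot v)].$$

Then $|\widehat J_H(\theta)-J_H(\theta)|\le s$ for $\|\theta\|_\infty\le1$.

Consider a round that does not stop, so that $P_N(H_0)\ge\xi/D$. If $\|\theta\|_\infty=1$, then on $H_0$

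$$1\ge\frac{|\theta\cdot A\Phi|}{r}\ge\frac{(\theta\cdot A\Phi)^2}{r^2}\ge\frac{(\theta\cdot A\Phi)^2}{D\|A\Phi\|_2^2}.$$

By Fact 1, $|\theta\cdot A\Phi|/r$ averages at least $1/(2D^2)$ over the sample in $H_0$. Points with $r<r_0$ contribute at most $1/(4D^2)$ to this average. By homogeneity and the definition of $r_0$,

$$P_N\big[\mathbb I_{H_+}|\theta\cdot v|\big]\ge\beta\|\theta\|_\infty\ \text{ for all }\theta,\qquad\mathbb P(H_-)\ge\beta-s\ge\beta/2.\tag{3}$$

*Part 1.* If a round grades a set $G'$, then averaging over $U_i$ gives

$$\mathbb P(G',\text{ wrong grade})-\lambda\mathbb P(G')=J_H(\theta)\le-s.$$

Summing over rounds gives $M(g)\le\lambda\mathbb P(\mathcal G)$. The display also gives $\mathbb P(G')\ge s$. A frozen cell has mass at least $\beta/2\ge s$. So at most $1/s$ rounds pass before the stopping condition holds, and then $\mathbb P(\mathcal R)\le\xi+s\le2\xi$.

*Part 2.* Consider a round that freezes $H_-$. Both empirical minima exceed $-2s$, so homogeneity gives

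$$J_{H_\pm}(\theta)\ge-3s\|\theta\|_\infty\quad\text{for all }\theta.\tag{4}$$

Let $p$ be reliable. Where $|p|>1$, the conditional mean of $L(Y,p)$ is at most $-\xi|p|$. Where $|p|\le1$, we have $L(Y,p)\le(1-\lambda)|p|\le1-\xi|p|$, since $\xi\le\lambda$. Thus, almost surely,

$$\mathbb E[L(Y,p)\mid W]\le1-\xi|p|.\tag{5}$$

Conditioning also on the coins does not change this bound.

Because $A$ is invertible, $p=\theta_p\cdot A\Phi$ on $H_0$ for some $\theta_p$. On $H_+$ we have $\theta_p\cdot v=p/r$ and $r\ge r_0$. Divide (5) by $r$, integrate over $H_+$, and use (3) and (4):

$$-3s\|\theta_p\|_\infty\le J_{H_+}(\theta_p)\le\frac1{r_0}-\xi(\beta-s)\|\theta_p\|_\infty.$$

Since $4s\le\xi\beta/2$, this gives

$$r_0\|\theta_p\|_\infty\le\frac2{\xi\beta}.\tag{6}$$

On $H_-$ we have $p=r_0\theta_p\cdot v$. By (5), (4), (6) and (3), in that order,

$$\xi\,\mathbb E[|p|\mathbb I_{H_-}]\le\mathbb P(H_-)-J_{H_-}(r_0\theta_p)\le\mathbb P(H_-)+\frac{6s}{\xi\beta}=\mathbb P(H_-)+\frac\beta2\le2\mathbb P(H_-).$$

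Summing over the disjoint frozen cells proves Part 2.

*Part 3.* In a round that freezes $H_-$, write $q=\theta_q\cdot A\Phi$ on $H_0$. On $H_+$,

$$|\theta_q\cdot v|=|q|/r\le2/r_0+\|\theta_p\|_\infty.$$

By (3) and (6), $\beta r_0\|\theta_q\|_\infty\le2+2/(\xi\beta)$, so $r_0\|\theta_q\|_\infty\le B$. On $H_-$ we have $q=r_0\theta_q\cdot v$. Concatenating these coefficient vectors over the frozen cells completes the proof. □

### B.3 Proof of Lemma 1

Put $t_0=\tau-\kappa/2$. For an integer $i\ge1$, define

$$K(t)=T_i\Big(1+\frac{\kappa^2/4-(t-t_0)^2}{9}\Big)^2,\qquad I=\int_{\tau-\kappa}^{\tau}K(t)\,dt.$$

On $[-2,2]\setminus[\tau-\kappa,\tau]$ the argument of $T_i$ lies in $[0,1]$, so $K\le1$. For $|t-t_0|\le\kappa/4$ the argument is at least $1+\kappa^2/48$. Fact 3 gives $I\ge(\kappa/8)(1+\kappa/5)^{2i}$. Choose $i=O(\kappa^{-1}\log(1/(\kappa\xi)))$ so that $I\ge4/\xi$.

Let $\alpha$ be the distribution function of the density $K/I$ on $[\tau-\kappa,\tau]$. Let $q(t)=I^{-1}\int_{\tau-\kappa}^tK$, which has degree $m=4i+1$. On $[-2,2]$ we have $|q-\alpha|\le4/I\le\xi$, and hence $|q|\le2$.

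For $|t|\ge2$, Fact 3 gives $|q(t)|\le2T_m(|t|/2)\le2|t|^m$. Let $j$ be the least odd integer with $j\ge m+\log_2(3/\xi^2)$. Then $|q(t)-\alpha(t)|\le3|t|^m\le\xi^2|t|^j$. □

### B.4 Proof of Proposition 2

We work on the event, of probability at least $1-\delta/2$, that Proposition 1 and the estimates in (1) hold at every level $\lambda$. Both $C$ and $\vartheta$ are $1$-Lipschitz for the distance $\mathbb E\|\cdot\|_1$. Rounding a feasible $f_\Theta$ moves it by at most $8\xi$ in this distance. Every candidate therefore has

$$\vartheta(a)\le-10\xi+\xi+8\xi=-\xi.$$

Suppose $C^\star>\gamma$. Choose a competitor in one of the two benchmarks with coverage $C_0\ge C^\star-\gamma/2>\gamma/2$. Let $\nu\le\varepsilon-\gamma$ be its tail error, or its largest tail error if it is a cascade. The grid contains a level $\lambda\in[\nu+\xi,\nu+2\xi]$.

At that level we construct a rule $a^\circ$ and a parameter $\Theta^\circ$ with $\|\Theta^\circ\|_\infty\le B$ such that

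$$C(a^\circ)\ge C_0-3\xi,\qquad\vartheta(a^\circ)\le-\gamma C(a^\circ)+3\xi,\qquad\mathbb E\|f_{\Theta^\circ}-a^\circ\|_1\le6\xi.\tag{7}$$

*Average benchmark.* Let the competitor be $(\eta,\tau)$, and take $\alpha,j,q$ from Lemma 1. Condition (2a) gives $j\le k$, and $p=\eta^j$ is reliable. Set

$$a^\circ=g+\mathbb I_{\mathcal F}\big(\alpha(\eta),\alpha(-\eta)\big).$$

Since $\tau>\kappa$, we have $\alpha(\eta)+\alpha(-\eta)=\alpha(|\eta|)$, so $a^\circ$ is a rule. With $C_1=\mathbb E\alpha(|\eta|)\ge C_0$,

$$C(a^\circ)=\mathbb P(\mathcal G)+\mathbb E[\alpha(|\eta|)\mathbb I_{\mathcal F}]\ge C_1-2\xi.$$

Put $\varepsilon_0=\varepsilon-\gamma-\nu\in[0,1/2]$. Accepting with probability $\alpha(|\eta|)$ mixes thresholds whose risks are at most $\varepsilon_0$. Hence $\mathbb E[\alpha(|\eta|)\mathbb I\{Y\eta<0\}]\le\varepsilon_0C_1$, and

$$M(a^\circ)\le\lambda\mathbb P(\mathcal G)+\varepsilon_0C_1\le(\lambda+\varepsilon_0)C(a^\circ)+\xi\le(\varepsilon-\gamma)C(a^\circ)+3\xi.$$

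Lemma 1 gives $|q(\pm\eta)|\le2+|p|$. By Part 3 of Proposition 1, some $\Theta^\circ$ in the box has $f_{\Theta^\circ}=(q(\eta),q(-\eta))$ on $\mathcal F$. By Lemma 1 and Part 2, its distance from $a^\circ$ is at most $2(\xi+\xi^2\cdot2/\xi)=6\xi$. This proves (7).

*Pointwise benchmark.* Let the competitor be $\eta_1,\dots,\eta_S$. By (2b) and Fact 3, some odd $j\le k$ has $T_j(1+\kappa)\ge2S/\xi^2$. The polynomial $T_j(\eta_i)$ exceeds one in absolute value only where $|\eta_i|>1$, and there it has the sign of $\eta_i$. It is therefore reliable.

Part 2 and Markov's inequality give $\mathbb P(\mathcal F,\ |\eta_i|\ge1+\kappa)\le\xi/S$ for each $i$. Thus $\mathbb P(\mathcal G)\ge C_0-3\xi$. Since $M(g)\le(\varepsilon-\gamma+2\xi)C(g)$, the choice $a^\circ=g$, $\Theta^\circ=0$ satisfies (7).

*Conclusion.* By (7) and $\gamma^2=50\xi$,

$$\vartheta(a^\circ)\le-\gamma^2/2+3\gamma\xi+3\xi\le-20\xi.$$

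Therefore $\widehat\vartheta(f_{\Theta^\circ})\le-13\xi$ and $\widehat{\operatorname{dist}}(\Theta^\circ)\le7\xi$, so $\Theta^\circ$ is feasible in (1). The optimal value is at least $C(a^\circ)-7\xi$. Estimation and rounding lose at most another $9\xi$. The candidate has coverage at least $C(a^\circ)-16\xi\ge C_0-19\xi$. □

### B.5 Proof of Theorem 1

Condition on the candidates, of which there are at most $1/\xi$. Given its accepted count $m$, a candidate's error count is $\mathrm{Binomial}(m,\pi(a))$. A union bound shows that the probability of certifying any candidate with $\pi(a)>\varepsilon$ is at most $\delta/4$. This holds whether or not Steps 1 and 2 succeeded.

Now assume the conclusions of Proposition 2. By Hoeffding's inequality, with probability at least $1-\delta/4$ every candidate satisfies

$$|m/n_{\rm c}-C(a)|\le\xi,\qquad e-\varepsilon m\le-\xi n_{\rm c}/2.$$

A second application bounds its binomial p-value by $\exp(-\xi^2n_{\rm c}/2)\le\delta\xi/4$, so every candidate is certified. Choosing the largest $m$ loses at most $2\xi$ in coverage. If $C^\star>\gamma$, then

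$$C(\widehat a)\ge C^\star-\gamma/2-21\xi\ge C^\star-\gamma.$$

If $C^\star\le\gamma$, this bound is trivial. The failure probabilities sum to $\delta$.

For the statistical query version, replace Step 3 by one coverage query of tolerance $\xi$ per candidate, and choose the largest answer. Proposition 2 already gives the risk bound. □

### B.6 Proof of Theorem 2

We take $\kappa_0$ small in terms of $\varepsilon$. This makes $\gamma$ small and makes $d$ and the parameters $\ell,R,k$ below large. Let $\sigma=2\kappa$ in case (a) and $\sigma=\sqrt\kappa$ in case (b). Set

$$\ell=\Big\lfloor\frac{\log(1/\gamma)}{20}\Big\rfloor,\qquad R^2=\frac{\ell}{4\sigma},\qquad k=\Big\lfloor\frac{R^2}{20}\Big\rfloor,\qquad b=\frac{\varepsilon}{6R\,9^\ell}.$$

Then $20c_2\Lambda\le k\le\Lambda$ for an absolute constant $c_2>0$.

Let $u$ be standard normal, with density $\varphi$. We have $(\sigma R)^2\le\ell$, $R^2\le\ell/\gamma$ and $9\sqrt e<e^3$. Hence

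$$b\ge b\,\varphi(\sigma R)\ge\frac{\varepsilon\gamma^{13/20}}{18\sqrt\ell}\ge6\gamma.\tag{8}$$

*A high-frequency function that stays positive on an interval.* Define

$$f(z)=\sum_{j=\ell}^{2\ell-1}\binom{2\ell-1}{j}z^j(1-z)^{2\ell-1-j},\qquad\Gamma(u)=\operatorname{Re}f(e^{iRu/\ell}).$$

The monomials of $f$ have degrees in $[\ell,2\ell)$, and their coefficients have absolute sum at most $9^\ell$. So $\Gamma$ is a combination of cosines with frequencies in $[R,2R)$, with $|\Gamma|\le9^\ell$ and $|\Gamma'|\le2R\,9^\ell$.

If $|z|=1$ and $|1-z|\le1/4$, the binomial theorem gives $|1-f(z)|\le4^{\ell-1}|1-z|^\ell\le1/4$. Since $\sigma R^2/\ell=1/4$,

$$\Gamma(u)\ge3/4\quad\text{for }|u|\le\sigma R.\tag{9}$$

Put $\psi_0=b(\Gamma'-u\Gamma)$ in case (a) and $\psi_0=-b\Gamma$ in case (b). In both cases $|\psi_0|\le\varepsilon/2$ on $[-R,R]$ and $|\psi_0|\le|u|$ outside.

Let $\psi_1=\psi_0$ on $[-R,R]$. For $|u|>R$, define $\psi_1$ by

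$$\varepsilon+\gamma+\psi_1(u)=\begin{cases}\mathbb I\{u<-R\}&\text{in case (a)},\\1&\text{in case (b)}.\end{cases}$$

Using $\mathbb Eu^4=3$ and $\mathbb P(|u|>R)\le2e^{-R^2/2}$, we obtain

$$\|\psi_1-\psi_0\|_2\le2\big\|u\,\mathbb I\{|u|>R\}\big\|_2\le4e^{-R^2/8}.\tag{10}$$

*Exact moment matching.* Let $p$ be a univariate polynomial of degree at most $k$. The $j$th normalized Hermite coefficient of $e^{i\zeta u}$ has squared modulus $e^{-\zeta^2}\zeta^{2j}/j!$. These sum over $j\le k$ to at most $2^ke^{-\zeta^2/2}$. By Cauchy–Schwarz,

$$|\mathbb E[\Gamma p]|\le9^\ell2^{k/2}e^{-R^2/4}\|p\|_2\le9^\ell e^{-R^2/8}\|p\|_2.$$

Gaussian integration by parts gives $\mathbb E[(\Gamma'-u\Gamma)p]=-\mathbb E[\Gamma p']$. Also $\|p'\|_2\le\sqrt k\|p\|_2\le R\|p\|_2$ and $bR\,9^\ell\le1$. Together with (10), this gives $|\mathbb E[\psi_1p]|\le5e^{-R^2/8}\|p\|_2$ in both cases.

By Cauchy–Schwarz and Fact 4,

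$$\mathbb E\big[|p|\mathbb I\{|u|>R\}\big]\le\sqrt2\,3^ke^{-R^2/4}\|p\|_1\le\tfrac12\|p\|_1.$$

Hence $\|p\|_2\le2\cdot3^k\,\mathbb E[|p|\mathbb I\{|u|\le R\}]$, and

$$|\mathbb E[\psi_1p]|\le10e^{-R^2/15}\,\mathbb E\big[|p|\mathbb I\{|u|\le R\}\big]\le\gamma\,\mathbb E\big[|p|\mathbb I\{|u|\le R\}\big].$$

The last step uses $R^2\ge\log(1/\gamma)/(160\sigma)$ and the smallness of $\sigma$.

By the Hahn–Banach theorem in $L^1([-R,R],\varphi)$, there is a function $\chi$, supported on $[-R,R]$, with $|\chi|\le\gamma$ and $\mathbb E[\chi p]=\mathbb E[\psi_1p]$ for all such $p$. Put $\psi=\psi_1-\chi$. Then $\psi$ is orthogonal to every polynomial of degree at most $k$, and

$$|\psi|\le1,\qquad\varepsilon+\gamma+\psi\in[0,1],\qquad\mathbb E|\psi-\psi_0|\le2\gamma.$$

*The hard laws.* Let $m=\lfloor\sqrt d/2\rfloor$ and $G\sim N(0,I_m)$. Let $W=(G,GG^\top)$, padded with zeros to dimension $d$. For a unit vector $\omega$, put $u=\omega\cdot G$ and $\psi_\omega=\psi(u)$. Define $P_\omega$ by

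$$P_\omega(Y=-1\mid W)=\varepsilon+\gamma+\psi_\omega.$$

Let $P_0$ be the same law with $\psi_\omega$ replaced by zero. All these laws have the same marginal for $W$, and both $u$ and $u^2$ are linear in $W$.

*The promise in case (a).* Take $\eta=(1+u/R)/2$ and $\tau=1/2$, so that $C(\eta,\tau)\ge1/2$. The panel is never wrong when $|u|>R$. Therefore $\nu(\eta)=0$, and every negative grade it issues is correct.

For $t\in[\tau-\kappa,\tau]$, the panel issues a positive grade when $u\ge u_t$, where $u_t=(2t-1)R\in[-\sigma R,0]$. Since $\psi_0\varphi=b(\Gamma\varphi)'$, (8) and (9) give

$$C(\eta,t)\{\pi(\eta,t)-(\varepsilon-\gamma)\}\le\mathbb E\big[(2\gamma+\psi)\mathbb I\{u\ge u_t\}\big]\le4\gamma-b\,\Gamma(u_t)\varphi(u_t)<0.$$

*The promise in case (b).* Take $\eta=1+2\kappa-2u^2/R^2$. If $\eta<-1$, then $|u|>R$ and the panel is correct. If $\eta>1$, then $|u|<\sigma R$. By (8) and (9), the conditional error there is at most $\varepsilon+2\gamma-3b/4\le\varepsilon-\gamma$. So $\nu(\eta)\le\varepsilon-\gamma$.

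Moreover, $\eta\ge1+\kappa$ whenever $u^2\le\ell\sqrt\kappa/8$. This event contains $\{|u|\le\gamma^{1/4}\}$, which has probability at least $2\gamma$.

*Counting directions.* We use the argument of Szörényi (2009). By Hoeffding's inequality for random sign vectors, there is a set $\mathcal S$ of $\lfloor e^{\sqrt m/4}\rfloor\ge\exp(d^{1/4}/6)$ unit vectors with pairwise inner products at most $m^{-1/4}$ in absolute value. For distinct $\omega,\omega'\in\mathcal S$, the Hermite expansion of $\psi$ gives

$$|\mathbb E[\psi_\omega\psi_{\omega'}]|=\Big|\sum_{j>k}\widehat\psi_j^{\,2}(\omega\cdot\omega')^j\Big|\le m^{-k/4}.$$

Let $\rho=\sqrt2\,m^{-k/8}$. For our parameters, $2\rho\le d^{-k/20}\le d^{-c_2\Lambda}$ and $\rho<\gamma^2$.

Suppose $|h(W)|\le1$, and $|\mathbb E[h\psi_\omega]|>\rho$ for $t$ directions in $\mathcal S$. Sum these $\psi_\omega$ with the matching signs and apply Cauchy–Schwarz. This gives $t^2\rho^2\le t+t^2m^{-k/4}$, so

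$$t\le m^{k/4}.\tag{11}$$

For a query $h(W,Y)$, the expectations under $P_\omega$ and $P_0$ differ by $\mathbb E[\psi_\omega\{h(W,-1)-h(W,1)\}]$. By (11), the expectation under $P_0$ is a valid answer for all but $m^{k/4}$ directions. Let the oracle give this answer whenever it is valid.

Fix the algorithm's coins and run it on the answers from $P_0$. It makes at most $Q$ queries and returns a rule $a$. Apply (11) once more, to $a_+-a_-$. For all but $(Q+1)m^{k/4}$ directions, the run under $P_\omega$ is identical and $|\mathbb E[\psi_\omega(a_+-a_-)]|\le\rho$. For these directions, using $1-2\varepsilon\ge2\gamma$,

$$\vartheta(a)=\mathbb E\big[\gamma a_++(1-2\varepsilon-\gamma)a_-\big]+\mathbb E[\psi_\omega(a_+-a_-)]\ge\gamma C(a)-\rho.$$

If $C(a)\ge\gamma$, the right side is positive and $\pi(a)>\varepsilon$. So the algorithm fails on all these directions.

Averaged over the coins and a uniform $\omega\in\mathcal S$, the success probability is at most $(Q+1)m^{k/4}/|\mathcal S|$. Since $k\le\Lambda\le d^{1/8}$, this is below $1/2$ whenever $Q<\exp(d^{1/4}/10)$. □
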